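\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathcal{E}_T}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pl}{\mathrm{pl}_T}
\newcommand{\lD}{\underline{D}}
\newcommand{\uD}{\overline{D}}
\newcommand{\data}{\mathbf{y}}

\begin{document}

\title{The Exact Cost of Sampling Uncertainty\\ in Set-Identified Policy Choice}
\author{Claude}
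\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much a policymaker loses by having to estimate the reduced form of a set-identified model, such as a sign-restricted structural VAR. We compare the frequentist risk of a rule, maximized over the identified set, with that of a minimax policymaker who knows the reduced form. We find the exact local asymptotic minimax value of this excess risk. With $T$ observations it is $(\K+o(1))/\sqrt{\kappa T\log T}$, where $\kappa=1/2$ for policy paths under quadratic loss and $\kappa=1$ for fractional treatment rules. The constant $\K$ is the value of a band-limited approximation problem. In the leading case, where two identifying restrictions tie, it is an explicit multiple of Bernstein's constant $0.2801\ldots$. A single feasible rule attains the bound at every point covered by our conditions. Whenever $\K>0$, every rule with mean squared error of order $1/T$ misses the optimal rate. We then show that the posterior robust Bayes rule can be rate-inefficient even at smooth points. Unless a balance condition holds, its excess risk is at least of order $T^{-1/2}$, while that of the worst-case plug-in rule is $O(T^{-1})$.
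\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

A central bank that identifies monetary policy shocks by sign restrictions faces two kinds of uncertainty when it chooses a path for the interest rate. The restrictions leave a set of transmission mechanisms that no amount of historical data can tell apart, and this set must itself be estimated. If the set were known, the bank could choose the path with the smallest worst-case loss or regret. How it should use a finite sample to approach that benchmark, and how close it can get, is much less clear.

\citet{KM} cast this choice as a statistical decision problem and consider two rules that require no prior over the identified set. The worst-case plug-in rule treats the estimated set as the true one. The robust Bayes rule minimizes the posterior mean of the worst case. They adopt the second, noting that it lacks the guarantee of the unconditional Gamma-minimax rule, and their risk comparisons are confined to point-identified models. We provide the efficiency theory for the set-identified problem. We evaluate a rule by its \emph{excess risk}: its frequentist risk at the worst point of the identified set, less the minimax value under a known reduced form.

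The theory rests on one feature of the problem. A minimax action balances several worst cases against each other, so a bias in the action has a first-order cost. Variance has only a second-order cost, because the true structure is fixed before the sample is drawn. Excess risk therefore behaves like bias plus variance, with the bias \emph{not} squared. This matters most where two identifying restrictions tie. There the minimax action has a kink as a function of the reduced form, and it has no unbiased estimator.

Our main result, Theorem~\ref{thm:main}, is that the local minimax excess risk with $T$ observations equals
\[
\frac{\K+o(1)}{\sqrt{\kappa\,T\log T}} .
\]
Here $\kappa=1/2$ for strictly convex quadratic losses, and $\kappa=1$ for losses that are linear in the action, as in fractional treatment choice. The constant $\K$ is the smallest uniform first-order loss attainable by a band-limited function of the reduced form, with frequencies measured in the metric given by the Fisher information. With two worst cases and one tie it is an explicit multiple of Bernstein's constant. The lower bound holds for all rules in the actual VAR experiment. It is attained by one rule that does not need to know the location of the kink. When $\K>0$, no rule with mean squared error of order $1/T$ attains even the optimal rate.

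We then turn to points at which the problem is smooth. There the robust Bayes rule behaves like a posterior quantile, and it has a first-order bias unless a balance condition holds. With two worst cases, the condition requires the least favorable prior to weight them equally. When the condition fails, the robust Bayes rule needs at least of the order of $T^2$ observations to match the excess risk that the plug-in rule attains with $T$. In our bivariate SVAR example it fails at every smooth point.

This paper contributes to three strands of literature. The first concerns decisions under partial identification. \citet{Manski2007} shows that sample analogs of fractional minimax regret rules are exactly minimax in some missing-data problems, an early instance of the role that unbiasedness plays here. \citet{Stoye2012}, \citet{Yata} and \citet{MQS} obtain finite-sample minimax regret rules in Gaussian treatment problems. Their criterion maximizes total regret over all reduced forms, without subtracting the part due to identification. \citet{Song2014} studies interval-identified parameters with regular bounds, and \citet{Kido} studies treatment rules with directionally differentiable bounds. Both work on the $\sqrt T$ scale of \citet{HP2009}. \citet{CMS} establish the asymptotic optimality of Bayes and bootstrap rules for discrete choices, under a criterion that takes the worst case inside the sampling expectation. We take it outside, as in \citet{Wald}. To our knowledge, neither the rate nor the constant in Theorem~\ref{thm:main} has appeared in this literature.

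The second strand concerns robust Bayes rules \citep{GK2021,GKR2026} and macroeconomic policy with estimated impulse responses. \citet{AF} show in Gaussian treatment problems that the conditional and unconditional Gamma-minimax rules can disagree. We quantify the cost of this disagreement in large samples. \citet{KM} and \citet{MPW} make the case against plug-in rules under point identification. Our results show that the ranking can reverse under set identification.

The third strand concerns nonsmooth functionals. \citet{DS1989} and \citet{HP2012} show that bias at a kink cannot be removed while variance stays bounded, and Proposition~\ref{prop:rootT} adapts their argument. The device of estimating a trigonometric approximation without bias is from \citet{LNS}. \citet{CaiLow} found Bernstein's constant in the estimation of the average absolute value of many bounded normal means. In those problems variance is cheap because it is averaged over many coordinates. Here the dimension is fixed, and variance is cheap because of set identification.

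The paper proceeds as follows. Section~\ref{sec:framework} sets out the decision problem, and Section~\ref{sec:local} describes its local structure. Section~\ref{sec:optimal} states the efficiency bound and the optimal rule. Section~\ref{sec:subopt} examines the plug-in and robust Bayes rules, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Statistical policy choice framework}\label{sec:framework}

\subsection{Loss and welfare criteria}

Let $\phi$ be a reduced-form parameter in an open set $\Phi\subset\R^d$, and let $q$ be a structural parameter with nonempty identified set $\I(\phi)$. The law of the data $\data$ depends only on $\phi$. The policymaker chooses an action $a$ in a compact convex set $\A\subset\R^h$ and incurs
\begin{equation}\label{eq:loss}
L(a,\phi,q)=c(\phi,q)+a'H(\phi,q)\,a+2a'g(\phi,q),\qquad H(\phi,q)\succeq0 .
\end{equation}
The coefficients are bounded over $q\in\I(\phi)$, locally uniformly in $\phi$. The formula defines $L$ for all $a\in\R^h$. Both the loss and the regret of \citet{KM} have this form, with $a$ a policy path and $q$ a rotation. We treat the state of the economy at the decision date as a fixed argument of the loss.

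Define the worst-case loss and its minimum,
\[
F(a,\phi)=\sup_{q\in\I(\phi)}L(a,\phi,q),\qquad V(\phi)=\min_{a\in\A}F(a,\phi).
\]
The \emph{excess risk} of a rule $\delta$, possibly randomized, is
\begin{equation}\label{eq:excess}
\Ex(\delta,\phi)=\sup_{q\in\I(\phi)}\ev_\phi\bigl[L(\delta,\phi,q)\bigr]-V(\phi).
\end{equation}
It is nonnegative, because
\begin{equation}\label{eq:biasvar}
\ev_\phi\bigl[L(\delta,\phi,q)\bigr]=L(\ev_\phi\delta,\phi,q)+\operatorname{trace}\bigl(H(\phi,q)\operatorname{Var}_\phi\delta\bigr).
\end{equation}
Under point identification, \eqref{eq:excess} is the usual expected regret.

Let $\hat\phi$ be the maximum likelihood estimator, defined arbitrarily when it does not exist in $\Phi$, and let $\pi$ be a prior on $\phi$. The worst-case plug-in rule and the robust Bayes rule are
\[
\delta^{PI}\in\arg\min_{a\in\A}F(a,\hat\phi),\qquad
\delta^{RB}\in\arg\min_{a\in\A}\ev_\pi\bigl[F(a,\phi)\mid\data\bigr].
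\]
The unconditional Gamma-minimax criterion is $\Gamma_T(\delta)=\int\{V(\phi)+\Ex(\delta,\phi)\}\,\pi(d\phi)$.

\subsection{The sampling model}

\begin{assumption}\label{as:data}
The data are either $T$ observations from a stable Gaussian VAR($p$) with an intercept, a nonsingular innovation covariance and a fixed presample, or $T$ independent draws from a regular exponential family. In both cases $\phi$ is a smooth nonsingular parametrization of the model.
\end{assumption}

We maintain this assumption throughout and write $\Sigma(\phi)$ for the inverse of the Fisher information per observation.

\section{The local structure of the worst case}\label{sec:local}

\subsection{Worst cases and least favorable priors}

Fix $\phi_0\in\Phi$, and write $\Sigma_0=\Sigma(\phi_0)$ and $V_0=V(\phi_0)$. We require that finitely many worst cases govern the problem near $\phi_0$.

\begin{assumption}\label{as:local}
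$F(\cdot,\phi_0)$ is minimized at an interior point $a_0$ of $\A$. There are vectors $\gamma_1,\dots,\gamma_J\in\R^h$ and Lipschitz, positively homogeneous functions $\ell_1,\dots,\ell_J$ on $\R^d$ such that the following hold as $(v,w)\to0$, with $\phi=\phi_0+w$.
\begin{enumerate}
\item[(i)] For each $j$ there is $q_j(\phi)\in\I(\phi)$ with
\[
L(a_0,\phi,q_j(\phi))=V_0+\ell_j(w)+O(|w|^2),\qquad
\nabla_aL(a_0,\phi,q_j(\phi))=\gamma_j+O(|w|).
\]
\item[(ii)] $F(a_0+v,\phi)\le V_0+\max_j\{\gamma_j'v+\ell_j(w)\}+O(|v|^2+|w|^2)$.
\item[(iii)] One of two cases applies. In the \emph{curved case}, $H(\phi,q_j(\phi))\succeq\underline h I$ for all $j$ and some $\underline h>0$, and we set $\kappa=1/2$. In the \emph{flat case}, $H\equiv0$, the origin is interior to the convex hull of the $\gamma_j$, and we set $\kappa=1$ and $\underline h=0$.
\end{enumerate}
\end{assumption}

The set of least favorable priors over the worst cases is
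\[
\Lambda=\Bigl\{\lambda\in\R^J_+:\ \textstyle\sum_j\lambda_j=1,\ \sum_j\lambda_j\gamma_j=0\Bigr\}.
\]
It is nonempty, since otherwise (ii) would give a direction that lowers $F(\cdot,\phi_0)$. Let $J_+$ be the union of the supports of its elements. Let $\U$ be the span of $\{\gamma_j:j\in J_+\}$, and let $P$ be the orthogonal projection onto $\U$. Define
\begin{equation}\label{eq:psi}
\dot V(w)=\max_{\lambda\in\Lambda}\sum_j\lambda_j\ell_j(w),\qquad
\psi(v,w)=\max_{j\in J_+}\{\gamma_j'v+\ell_j(w)\}-\dot V(w).
\end{equation}
The function $\psi$ is the first-order cost of the action $a_0+v$ at $\phi_0+w$. It is Lipschitz, positively homogeneous, and convex in $v$. Linear programming duality gives $\min_v\psi(v,w)=0$. Some $\lambda\in\Lambda$ has support $J_+$, so $\max_{j\in J_+}\gamma_j'v>0$ for every nonzero $v\in\U$. Hence
\begin{equation}\label{eq:coercive}
\psi(v,w)=\psi(Pv,w)\ge c_0|Pv|-C|w| .
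\end{equation}
Here and below, $c_0$ and $C$ are positive constants that may change between lines.

\begin{lemma}[Reduction to bias and variance]\label{lem:reduce}
Under Assumption~\ref{as:local}, the following hold for $\phi=\phi_0+w$ with $w$ small.
\begin{enumerate}
\item[(i)] Every square-integrable $\R^h$-valued $\delta$ with $\ev_\phi\delta=a_0+v$ satisfies
\begin{equation}\label{eq:lower}
\Ex(\delta,\phi)\ge(1-C|w|)\,\psi(v,w)+\tfrac12\underline h\,\ev_\phi|\delta-a_0|^2-C|w|^2 .
\end{equation}
\item[(ii)] There is a vector $v_0$ such that, whenever $|v|+|w|\le\rho$ and $\rho$ is small,
\begin{equation}\label{eq:upper}
F(a_0+v+\rho v_0,\phi)-V(\phi)\le\psi(v,w)+C\rho^2 .
\end{equation}
If $J_+=\{1,\dots,J\}$, one can take $v_0=0$.
\end{enumerate}
\end{lemma}

\subsection{Sign-restricted SVARs and treatment choice}

In an SVAR, Assumption~\ref{as:local} follows from standard conditions on the worst-case program, of the kind studied by \citet{Robinson}. Let $q$ range over a compact smooth manifold, such as the unit sphere that contains the policy column of the rotation. Let $\I(\phi)=\{q:S(\phi,q)\ge0\}$ for a smooth vector $S$ of sign and relevance restrictions.

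\begin{proposition}[Sign-restricted SVARs]\label{prop:svar}
Suppose that the coefficients in \eqref{eq:loss} are smooth near $\{\phi_0\}\times\I(\phi_0)$, and that $a_0$ is an interior minimizer of $F(\cdot,\phi_0)$. Suppose that $L(a_0,\phi_0,\cdot)$ has finitely many maximizers $q_1,\dots,q_J$ on $\I(\phi_0)$, with $H\succ0$ at each. At each $q_j$, take local coordinates, keep only the binding rows of $S$, and assume:
\begin{enumerate}
\item[(a)] $\partial_qS\,e>0$ for some direction $e$;
\item[(b)] for every $\mu$ in $M_j=\{\mu\ge0:\partial_qL+\mu'\partial_qS=0\}$, we have $e'\partial_q^2(L+\mu'S)e<0$ for all $e\neq0$ with $\partial_qS\,e\ge0$ and $\partial_qL\,e\ge0$.
\end{enumerate}
Then Assumption~\ref{as:local} holds in the curved case, with
\[
\gamma_j=\nabla_aL(a_0,\phi_0,q_j),\qquad
\ell_j(w)=\min_{\mu\in M_j}\partial_\phi(L+\mu'S)\,w .
\]
\end{proposition}

The binding restrictions need not be linearly independent. When they are not, $M_j$ can contain several multipliers and $\ell_j$ can have a kink.

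\begin{example}[A bivariate SVAR]\label{ex:svar}
Let the variables be the policy rate $i_t$ and a target $x_t$, with $p\ge2$ and $h=1$. Scale the policy shock so that its impact effect is $(1,-D)'$. In the contemporaneous regime of \citet{KM}, the regret from setting the rate to $a$ is $\{b-D(a-b^i)\}^2$. Here $b^i$ is the forecast of the rate and $b>0$ is the forecast of the target gap.

Require the shock to raise the rate and lower the target at horizons $s=1,2$. Where the reduced-form response matrices $\Psi_1,\Psi_2$ have positive entries, $D$ ranges over $[\lD,\uD]$, with
\[
\lD=\max_{s=1,2}\frac{\Psi_{s,21}}{\Psi_{s,22}},\qquad
\uD=\min_{s=1,2}\frac{\Psi_{s,11}}{\Psi_{s,12}} .
\]
Suppose that $\lD<\uD$ and that $\A$ is a large interval. Regret is convex in $D$, so the worst cases are the two endpoints. Assumption~\ref{as:local} then holds with $J=2$ and $a_0=b^i+2b/(\lD+\uD)$. The least favorable prior puts weight $\lD/(\lD+\uD)$ on $\uD$. The minimax action has a kink on the hypersurface where the two horizons give the same bound.
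\end{example}

\begin{example}[Treatment choice]\label{ex:treat}
An average treatment effect $q$ lies in $[-l(\phi),u(\phi)]$. Here $l$ and $u$ are positive, and each is a minimum of finitely many smooth functions, as with instrumental variable bounds on discrete data. Treating a fraction $a\in[0,1]$ has regret $q(1\{q\ge0\}-a)$. Assumption~\ref{as:local} holds in the flat case, with $J=2$ and $a_0=u/(l+u)$.
\end{example}

\section{Optimal decision rules}\label{sec:optimal}

\subsection{A band-limited rule}

Let $\mathcal B$ be the set of smooth functions $f:\R^d\to\R^h$ of at most linear growth whose distributional Fourier transform is supported in $\{\xi:\xi'\Sigma_0\xi\le1\}$. We call the support of the Fourier transform the spectrum. Define
\begin{equation}\label{eq:K}
\K(\phi_0)=\inf_{f\in\mathcal B}\ \sup_{u\in\R^d}\psi\bigl(f(u),u\bigr),\qquad
B_T=\sqrt{\kappa\,T\log T}.
\end{equation}

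The optimal rule replaces the minimax action by a function of $\phi$ that can be estimated almost without bias. Set
\[
\rho_T=\frac{(\log T)^2}{\sqrt T},\qquad
\varepsilon_T=\frac1{\sqrt{\log T}},\qquad
\tau_T=\frac{\exp\{(\log T)^{1/4}\}}{\sqrt T}.
\]
The rule $\delta^*$ has three steps.
\begin{enumerate}
\item Compute the maximum likelihood estimate from the first $\lceil T/\log T\rceil$ observations, and round it to a point $\tilde\phi$ of the grid $T^{-1}\mathbb Z^d$.
\item Consider the functions $m(\phi)=a+\operatorname{Re}\int e^{\mathrm i\xi'\phi}\,\nu(d\xi)$, where $a\in\A$ and $\nu$ is a $\mathbb C^h$-valued measure of total variation at most $\tau_T$, supported on
\[
\{\xi:\ \xi'\Sigma(\tilde\phi)\xi\le(1-\varepsilon_T)B_T^2\}.
\]
Choose $(a,\nu)$ to solve, to within $1/T$, the convex program
\begin{equation}\label{eq:program}
\inf_{a,\nu}\ \sup_{|\phi-\tilde\phi|\le\rho_T}\bigl\{F(m(\phi),\phi)-V(\phi)\bigr\}.
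\end{equation}
\item Compute the maximum likelihood estimate $\check\phi$ from the remaining $T'$ observations. Take the point of $\A$ closest to
\begin{equation}\label{eq:rule}
a+\operatorname{Re}\int\exp\Bigl\{\mathrm i\xi'\check\phi+\frac{\xi'\Sigma(\tilde\phi)\xi}{2T'}\Bigr\}\,\nu(d\xi).
\end{equation}
\end{enumerate}
If the ball in \eqref{eq:program} is not contained in $\Phi$, the action is arbitrary. Rounding ensures that the rule is measurable. The second term in the exponent of \eqref{eq:rule} undoes the smoothing caused by sampling error.

\subsection{The efficiency bound}

Let $N_T(\phi_0)=\{\phi:|\Sigma_0^{-1/2}(\phi-\phi_0)|\le(\log T)/\sqrt T\}$.

\begin{theorem}[The exact cost of sampling uncertainty]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Lower bound.)} If Assumption~\ref{as:local} holds at $\phi_0$, every sequence of rules $\delta_T$ satisfies
\[
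\liminf_{T\to\infty}\ B_T\sup_{\phi\in N_T(\phi_0)}\Ex(\delta_T,\phi)\ \ge\ \K(\phi_0).
\]
\item[(ii)] \emph{(Attainment.)} At every such $\phi_0$, the rule $\delta^*$ satisfies
\[
\lim_{T\to\infty}\ B_T\sup_{\phi\in N_T(\phi_0)}\Ex(\delta^*,\phi)\ =\ \K(\phi_0).
\]
\item[(iii)] \emph{(Uniformity.)} Let $\kappa=1/2$, or let $\kappa=1$ and $H\equiv0$. Suppose that, for $\phi$ near a compact set $\Phi_1$, the function $F$ is locally Lipschitz and has a unique minimizer $a^*(\phi)$ that is interior and Lipschitz. Then $\sup_{\phi\in\Phi_1}\Ex(\delta^*,\phi)=O(1/B_T)$.
\end{enumerate}
\end{theorem}

\paragraph{Outline of the proof.}
Take $\Sigma_0=I$. Estimating a wave $e^{\mathrm i\xi'\phi}$ without bias inflates its amplitude by $e^{|\xi|^2/2T}$. The waves needed to correct a kink have amplitude $T^{-1/2}$, up to logarithms. In the curved case, their variance is negligible while the inflated amplitude stays below $T^{-1/4}$. In the flat case variance is free, but the action must stay in $\A$. In both cases the usable frequencies are $|\xi|<B_T$.

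For the lower bound, we show that the posterior mean of a wave with $|\xi|>B_T$ is too small to correlate with any rule of low excess risk. The rescaled mean of such a rule then converges, along a subsequence, to an element of $\mathcal B$.

\subsection{The value of the constant}

Bernstein's constant is
\begin{equation}\label{eq:beta}
\beta=\inf_f\ \sup_{t\in\R}\bigl|\,|t|-f(t)\bigr|=0.28016\ldots,
\end{equation}
where the infimum is over entire functions of exponential type at most one. It equals the limit of $n$ times the error of best polynomial approximation of degree $n$ to $|t|$ on $[-1,1]$. See \citet{Bernstein} for the limit, \citet{Lubinsky} for an account of Bernstein's identity between the two, and \citet{VC} for the numerical value.

\begin{proposition}[The efficiency constant]\label{prop:K}
Under Assumption~\ref{as:local}:
\begin{enumerate}
\item[(i)] $\K(\phi_0)$ is finite. It is zero if and only if some matrix $A$ satisfies $\psi(Aw,w)=0$ for all $w$.
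\item[(ii)] Suppose that $J_+=\{1,2\}$ with $\gamma_1\neq\gamma_2$, so that $\Lambda=\{\lambda\}$. If $\ell_1(w)-\ell_2(w)$ is a linear function plus or minus $|n'w|$, then
\[
\K(\phi_0)=2\lambda_1\lambda_2\,\beta\,\sqrt{n'\Sigma_0n}.
\]
\end{enumerate}
\end{proposition}

In Example~\ref{ex:svar}, suppose that the two expressions in $\lD$ tie and those in $\uD$ do not. Let $\sigma$ be the asymptotic standard deviation of the estimated difference between the tied expressions. The local minimax excess regret is then asymptotic to
\[
\frac{4\,b^2\,\lD\,\uD\,(\uD-\lD)}{(\lD+\uD)^4}\cdot\frac{\sqrt2\,\beta\,\sigma}{\sqrt{T\log T}} .
\]
In Example~\ref{ex:treat}, with one tie in $u$ and none in $l$, it is asymptotic to
\[
\frac{l^2u}{(l+u)^3}\cdot\frac{\beta\,\sigma}{\sqrt{T\log T}} .
\]

\section{Suboptimality of plug-in and robust Bayes rules}\label{sec:subopt}

\subsection{Rules that converge at the parametric rate}

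\begin{proposition}[Efficient rules must be noisy]\label{prop:rootT}
Let Assumption~\ref{as:local} hold with $\K(\phi_0)>0$. Suppose that $T\,\ev_\phi|P(\delta_T-a_0)|^2$ is bounded uniformly over $T$ and $|\phi-\phi_0|\le T^{-1/2}$. Then
\[
\liminf_{T\to\infty}\ \sqrt T\sup_{|\phi-\phi_0|\le T^{-1/2}}\Ex(\delta_T,\phi)>0 .
\]
The moment condition holds for $\delta^{PI}$. It holds for $\delta^{RB}$ if $F$ is bounded on $\A\times\operatorname{supp}\pi$ and the posterior mean of $\min\{|\phi-\phi_0|^2,1\}$ has expectation $O(1/T)$ uniformly over the same neighborhoods.
\end{proposition}

The ratio of the maximal excess risk of any such rule over $N_T(\phi_0)$ to that of $\delta^*$ therefore diverges.

\subsection{Robust Bayes at regular points}

Call $\phi_0$ \emph{regular} if Assumption~\ref{as:local} holds with $J_+=\{1,\dots,J\}$, linear $\ell_j$ and affinely independent $\gamma_j$. The least favorable prior $\lambda$ is then unique. The map $(v,t)\mapsto(\gamma_j'v-t)_j$ is a bijection from $\U\times\R$ to $\R^J$. So there is a unique linear map $A:\R^d\to\U$ with $\gamma_j'Aw+\ell_j(w)=\dot V(w)$ for all $j$. It follows that
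\[
\psi(v,w)=\varsigma(v-Aw),\qquad\text{where }\varsigma(v)=\max_j\gamma_j'v .
\]
Let $Z\sim N(0,\Sigma_0)$, and let $p_j$ be the probability that $\ell_j(Z)$ is the largest of $\ell_1(Z),\dots,\ell_J(Z)$.

\begin{assumption}\label{as:prior}
$F$ is bounded on $\A\times\operatorname{supp}\pi$. Under $\phi_0$, the posterior law of $\sqrt T(\phi-\hat\phi)$ converges weakly in probability to $N(0,\Sigma_0)$, and the posterior mean of $\min\{|\phi-\phi_0|^2,1\}$ has expectation $O(1/T)$.
\end{assumption}

This is the Bernstein--von Mises property with bounded second moments.

\begin{proposition}[Rate inefficiency of robust Bayes]\label{prop:RB}
Let $\phi_0$ be regular.
\begin{enumerate}
\item[(i)] $\Ex(\delta^{PI},\phi_0)=O(1/T)$.
\item[(ii)] Suppose that $J\ge2$, that $A$ maps onto $\U$, and that Assumption~\ref{as:prior} holds. Then $t\mapsto\ev\,\varsigma(t-AZ)$ has a unique minimizer $t^*$ on $\U$, and
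\[
\liminf_{T\to\infty}\sqrt T\,\Ex(\delta^{RB},\phi_0)\ \ge\ \varsigma(t^*).
\]
The right side is positive unless $p_j=\lambda_j$ for every $j$. For $J=2$ it equals
\[
\min\{\lambda_1,\lambda_2\}\cdot|z_{\lambda_1}|\cdot\operatorname{sd}\bigl(\ell_1(Z)-\ell_2(Z)\bigr),
\]
where $z_{\lambda_1}$ is the standard normal quantile at $\lambda_1$.
\end{enumerate}
\end{proposition}

When $L$ is regret, $J=1$ makes $a_0$ optimal for the only worst case, so $V_0=0$. Thus $J\ge2$ whenever set identification matters for the decision. In Example~\ref{ex:svar}, the two least favorable weights are never equal. Also $A\ne0$, because $a_0$ moves one for one with the intercept of the rate equation. The bound in (ii) is therefore positive at every point without a tie.

\begin{corollary}[Conditional and unconditional Gamma-minimax]\label{cor:gamma}
Let $\pi$ have compact support in $\Phi$, with $F$ Lipschitz near $\A\times\operatorname{supp}\pi$. Suppose that $\pi$-almost every point is regular, and that the conditions of Proposition~\ref{prop:RB}(ii) hold with $p\ne\lambda$ on a set of positive probability. Then
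\[
\liminf_{T\to\infty}\sqrt T\Bigl\{\Gamma_T(\delta^{RB})-\inf_\delta\Gamma_T(\delta)\Bigr\}>0,
\qquad
\sqrt T\Bigl\{\Gamma_T(\delta^{PI})-\inf_\delta\Gamma_T(\delta)\Bigr\}\to0 .
\]
\end{corollary}

\begin{remark}[The order of expectation and supremum]
The robust Bayes rule minimizes the prior average of $\ev_\phi[\sup_qL]$, a criterion under which the structure may respond to the sampling error. Our results concern $\sup_q\ev_\phi[L]$, under which it may not. They are therefore consistent with the optimality results of \citet{CMS}. They are also consistent with the empirical comparison in \citet{KM}, which ranks rules by the posterior mean of the worst case.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

This paper determines the local minimax cost of estimating the reduced form in set-identified policy choice, and gives a rule that attains it. Set identification makes bias expensive relative to variance. At smooth points, this favors the worst-case plug-in rule over the robust Bayes rule. At kinks with $\K>0$, it makes both rules inefficient, and the optimal rule accepts more variance to reduce bias.

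The results are asymptotic. The gain at kinks grows only as $\sqrt{\log T}$, and we make no claim about its size in short samples. The gap between the plug-in and robust Bayes rules at smooth points grows at least as $\sqrt T$. Our conditions do not cover minimax actions on the boundary of $\A$ or a continuum of distinct worst cases.

\appendix

\section{Proofs and additional lemmas}

We write $\pl$ for any quantity bounded by a power of $\log T$. An event has \emph{overwhelming probability} if its complement has probability $O(T^{-k})$ for every $k$.

\subsection{Lemmas and proofs for Section~\ref{sec:framework}}

\begin{lemma}[Sampling properties]\label{lem:sampling}
Parts (a) and (b) hold uniformly over $\phi$ in compact subsets of $\Phi$.
\begin{enumerate}
\item[(a)] The event $|\hat\phi-\phi|\le(\log T)/\sqrt T$ has overwhelming probability. Restricted to it, $\hat\phi-\phi$ has mean $O(1/T)$ and second moment $O(1/T)$.
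\item[(b)] Uniformly over $|\omega|\le\log T$ and, in the VAR, over presamples of norm at most $\log T$,
\[
\bigl|\ev_\phi\, e^{\mathrm i\omega'\sqrt T(\hat\phi-\phi)}-e^{-\omega'\Sigma(\phi)\omega/2}\bigr|\le\pl\,T^{-1/2}.
\]
\item[(c)] Reparametrize linearly so that $\Sigma_0=I$. There is a statistic $\Delta_T$, asymptotically $N(0,I)$ under $\phi_0$, with the following property. Under $\phi_0+\theta_0/\sqrt T$, uniformly in $|\theta_0|\le\log T$, it holds with overwhelming probability that $|\Delta_T-\theta_0|\le\frac14\log T$ and that, for all $|\theta|\le\log T$, the likelihood ratio of $\phi_0+\theta/\sqrt T$ to $\phi_0$ is
\[
\exp\bigl(\theta'\Delta_T-\tfrac12|\theta|^2\bigr)\,\bigl\{1+r_T(\theta)+O(T^{-2})\bigr\}.
\]
Here $r_T$ is a random polynomial of bounded degree with coefficients $O(T^{-1/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both models the log-likelihood is $T\zeta(\phi)'\bar S_T$, up to a term free of $\phi$. The function $\zeta$ is smooth, and $\bar S_T$ is a vector of sample averages that includes a constant. In the VAR, $\bar S_T$ collects the sample first and second moments of the variables and their lags.

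Let $s(\phi)$ be the stationary mean of $\bar S_T$, and let $U=\sqrt T(\bar S_T-s(\phi))$. Near $s(\phi)$, the estimator $\hat\phi$ is a smooth function of $\bar S_T$ that maps $s(\phi)$ to $\phi$. The score and information identities read $\partial\zeta(\phi)'s(\phi)=0$ and $\partial\zeta(\phi)'\partial s(\phi)=\Sigma(\phi)^{-1}$. The Hessian of $\zeta(\cdot)'s(\phi)$ at $\phi$ is $-\Sigma(\phi)^{-1}$.

\emph{Tails and characteristic function of $U$.} Stack the standardized VAR innovations in a vector $\epsilon$. By stability, the sample is a bounded mean, plus a geometrically decaying transient, plus a linear map of $\epsilon$ with bounded operator norm. For a unit vector $\alpha$, therefore,
\[
\sqrt T\,\alpha'U=k_0+k_1'\epsilon+\epsilon'Q\epsilon-\operatorname{trace}Q,
\]
where $|k_0|\le\pl$, $|k_1|^2\le CT$, $\|Q\|\le C$, and $Q$ has dimension $O(T)$. For a fixed presample, $k_0=O(1)$.

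Diagonalizing $Q$ turns the random part into a sum of $O(T)$ independent terms $k\epsilon_1+\vartheta(\epsilon_1^2-1)$, with $\epsilon_1$ standard normal. Each has cumulant generating function
\[
-\tfrac12\log(1-2t\vartheta)-t\vartheta+\frac{t^2k^2}{2(1-2t\vartheta)} .
\]
Summing at small real $t$ and applying the Chernoff bound gives $\Pr(|U|>x)\le Ce^{-c_0x^2}$ for $x\le c_0\sqrt T$. Summing at imaginary $t$ gives
\[
\ev e^{\mathrm i\omega'U}=e^{-\omega'\operatorname{Var}(U)\omega/2}+O(\pl T^{-1/2}),\qquad|\omega|\le C\log T .
\]
Autocovariances decay geometrically, so $\operatorname{Var}(U)$ is within $\pl/T$ of its limit. For independent draws from a regular exponential family, the same two bounds follow from a Taylor expansion of the cumulant generating function.

\emph{Parts (a) and (b).} When $|U|\le c_0\sqrt T$, the vector $\sqrt T(\hat\phi-\phi)$ is a linear function of $U$ plus $O(|U|^2/\sqrt T)$. The linear term has limiting variance $\Sigma(\phi)$. For a fixed presample, $\ev U=O(T^{-1/2})$. Both parts follow from these facts and the two bounds above.

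\emph{Part (c).} Set $\Delta_T=\sqrt T\,\partial\zeta(\phi_0)'(\bar S_T-s(\phi_0))$. Under $\phi_0+\theta_0/\sqrt T$, the information identity gives $|\Delta_T-\theta_0|\le C|U|+o(1)$, and the tail bound gives the first claim.

On the event $|U|\le\log T$, expand $\zeta$ to sixth order. The log-likelihood ratio equals $\theta'\Delta_T-\frac12|\theta|^2$, plus a polynomial with coefficients $O(\pl T^{-1/2})$, plus $O(T^{-2})$. Expanding the exponential of this polynomial to fifth order gives the second claim.
\end{proof}

\subsection{Lemmas and proofs for Section~\ref{sec:local}}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For each $k\notin J_+$, Farkas' lemma gives a vector $v$ with $\gamma_j'v\le0$ for all $j$ and $\gamma_k'v<0$. Any such vector has $\gamma_j'v=0$ for $j\in J_+$. Let $v_0$ be a large multiple of the sum of these vectors. When $|v|+|w|\le\rho$, the maximum in Assumption~\ref{as:local}(ii) at $v+\rho v_0$ is then attained in $J_+$. Hence
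\begin{equation}\label{eq:A1}
F(a_0+v+\rho v_0,\phi)\le V_0+\dot V(w)+\psi(v,w)+C\rho^2 .
\end{equation}
Let $v^*(w)\in\U$ be the zero of $\psi(\cdot,w)$ of least norm. By \eqref{eq:coercive}, $|v^*(w)|\le C|w|$. Taking $v=v^*(w)$ in \eqref{eq:A1} gives
\begin{equation}\label{eq:A2}
V(\phi)\le V_0+\dot V(w)+C|w|^2 .
\end{equation}

Now let $\delta$ have mean $a_0+v$. Expand the quadratic $L$ around $a_0$ and use Assumption~\ref{as:local}(i) and (iii):
\[
\max_{j\in J_+}\ev_\phi L(\delta,\phi,q_j(\phi))\ge V_0+\dot V(w)+\psi(v,w)+\underline h\,\ev_\phi|\delta-a_0|^2-C|w|(|v|+|w|).
\]
In the curved case, $C|w||v|\le\frac12\underline h\,\ev_\phi|\delta-a_0|^2+C|w|^2$. In the flat case $\U=\R^h$, so \eqref{eq:coercive} gives $|v|\le C\{\psi(v,w)+|w|\}$. In either case the right side is at least
\[
V_0+\dot V(w)+(1-C|w|)\psi(v,w)+\tfrac12\underline h\,\ev_\phi|\delta-a_0|^2-C|w|^2 .
\]
With \eqref{eq:A2}, this proves (i). Applied to nonrandom actions, it gives $V(\phi)\ge V_0+\dot V(w)-C|w|^2$. With \eqref{eq:A1}, that proves (ii).
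\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:svar}]
By (a), $M_j$ is a nonempty compact polytope, so $\ell_j$ is Lipschitz and positively homogeneous. Linear programming duality gives
\[
\ell_j(w)=\partial_\phi L\,w+\max\{\partial_qL\,e:\ \partial_qS\,e+\partial_\phi S\,w\ge0\}.
\]
The solution set of this program is a polyhedron with fixed normals and right-hand sides $O(|w|)$. It therefore contains a point $e(w)=O(|w|)$. Adding $C|w|^2$ times the direction in (a) makes $q_j+e(w)$ satisfy the nonlinear restrictions. This defines $q_j(\phi)$, which satisfies parts (i) and (iii) of Assumption~\ref{as:local}.

For part (ii), put $t=|v|+|w|$. By compactness and part (i), every maximizer of $L(a_0+v,\phi,\cdot)$ on $\I(\phi)$ has the form $q_j+e$ for some $j$, with $e\to0$ as $t\to0$. Let $\mu\in M_j$ attain $\ell_j(w)$. Comparing with $q_j(\phi)$, and using $\mu'S\ge0$, we obtain
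\begin{align*}
V_0+\gamma_j'v+\ell_j(w)-Ct^2&\le F(a_0+v,\phi)\le(L+\mu'S)(a_0+v,\phi,q_j+e)\\
&=V_0+\gamma_j'v+\ell_j(w)+\tfrac12e'\partial_q^2(L+\mu'S)e+O(t^2+t|e|+|e|^3).
\end{align*}
It suffices to show that $e=O(t)$. If not, there is a sequence with $j$ fixed along which $t/|e|\to0$, $e/|e|\to\bar e$ and $\mu\to\bar\mu\in M_j$. Feasibility gives $\partial_qS\,\bar e\ge0$, and $F\ge V_0-Ct$ gives $\partial_qL\,\bar e\ge0$. Dividing the display by $|e|^2$ after cancelling the common terms gives $\bar e'\partial_q^2(L+\bar\mu'S)\bar e\ge0$. This contradicts (b).
\end{proof}

\subsection{Lemmas and proofs for Section~\ref{sec:optimal}}

\begin{lemma}[Posterior means of waves]\label{lem:wave}
Let $\Sigma_0=I$ and $\phi=\phi_0+\theta/\sqrt T$. Give $\theta$ the prior $N(0,s^2I)$ truncated to $|\theta|\le\log T$, and put $\varrho=s^2/(1+s^2)$. Then, uniformly over $|\omega|\le\log T$,
\[
\bigl\|\ev[e^{\mathrm i\omega'\theta}\mid\data]\bigr\|_{L^2}\le\pl\,e^{-\varrho|\omega|^2/2}+O(T^{-2}),
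\]
where the norm is taken under the joint law of $(\theta,\data)$.
\end{lemma}

\begin{proof}
With overwhelming probability, $|\theta|\le\frac14\log T$ and the event in Lemma~\ref{lem:sampling}(c) occurs. Then $|\Delta_T|\le\frac12\log T$. On the ball $|\theta|\le\log T$, the posterior density is the $N(\varrho\Delta_T,\varrho I)$ density multiplied by $1+r_T(\theta)+O(T^{-2})$, and divided by a normalizing constant $1+o(1)$.

The center $\varrho\Delta_T$ is at distance at least $\frac12\log T$ from the boundary of the ball. Dropping the remainder and removing the truncation therefore changes the Fourier integral by $O(T^{-2})$. What remains is the Fourier transform of a Gaussian density times a polynomial. Its modulus is $e^{-\varrho|\omega|^2/2}$ times the modulus of a polynomial in $(\omega,\Delta_T)$ with bounded degree and bounded coefficients. That factor is at most $\pl$. On the exceptional event, the conditional expectation has modulus at most one.
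\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
A linear reparametrization leaves $\K$ and $N_T$ unchanged, so take $\Sigma_0=I$. Suppose that $B_T\sup_{N_T}\Ex(\delta_T,\phi)\le k<\infty$ along a subsequence. We show that $\K(\phi_0)\le k$.

\emph{Step 1: a limit of the mean functions.} Put $b_T=\sqrt{\kappa\log T}$, so that $B_T=b_T\sqrt T$. For $|u|\le b_T\log T$, define
\[
f_T(u)=B_T\,P\bigl(\ev_{\phi_0+u/B_T}[\delta_T]-a_0\bigr),
\]
and set $f_T=0$ elsewhere. By \eqref{eq:lower} and homogeneity, $\psi(f_T(u),u)\le k+o(1)$ uniformly on this ball. By \eqref{eq:coercive}, $|f_T(u)|\le C(1+|u|)$.

Pass to a subsequence along which $f_T/(1+|u|)$ converges weak-$*$ in $L^\infty$ to $f/(1+|u|)$. The bound on $\psi$ is a finite family of inequalities that are linear in $f_T$, so it passes to the limit:
\begin{equation}\label{eq:A3}
\psi(f(u),u)\le k\quad\text{for almost every }u .
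\end{equation}

\emph{Step 2: the size of the rule.} In the curved case, \eqref{eq:lower} gives $\ev_\phi|\delta_T-a_0|^2\le C/B_T$ on $N_T$. In the flat case $\delta_T$ is bounded. In both cases $X_T=B_TP(\delta_T-a_0)$ satisfies
\begin{equation}\label{eq:A4}
\sup_{\phi\in N_T}\bigl(\ev_\phi|X_T|^2\bigr)^{1/2}\le CB_T^{\kappa}\le\pl\,T^{\kappa/2}.
\end{equation}

\emph{Step 3: the spectrum of the limit.} Let $\hat\chi$ be smooth with compact support in $\{|\xi|>1\}$, and set $\chi(u)=\int\hat\chi(\xi)e^{\mathrm i\xi'u}d\xi$. Choose $s$ so large that $\varrho|\xi|^2\ge1+\eta$ on the support of $\hat\chi$, for some $\eta>0$. Define
\[
W_T(u)=\exp\Bigl(-\frac{|u|^2}{2s^2b_T^2}\Bigr)\,1\{|u|\le b_T\log T\}.
\]
After division by $\int W_T\le\pl$, this is the density of $u=b_T\theta$ under the prior of Lemma~\ref{lem:wave}. Any randomization in the rule is independent of $\theta$ given the data. For $\xi$ in the support of $\hat\chi$, the Cauchy--Schwarz inequality, \eqref{eq:A4} and Lemma~\ref{lem:wave} therefore give
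\begin{align*}
\Bigl|\int f_T(u)\,e^{\mathrm i\xi'u}\,W_T(u)\,du\Bigr|
&\le\pl\,\Bigl|\ev\Bigl[X_T\,\ev\bigl[e^{\mathrm ib_T\xi'\theta}\mid\data\bigr]\Bigr]\Bigr|\\
&\le\pl\,T^{\kappa/2}\bigl(T^{-\kappa(1+\eta)/2}+T^{-2}\bigr).
\end{align*}
This tends to zero uniformly in $\xi$. Integrating against $\hat\chi$ yields $\int f_T\chi W_T\to0$.

Since $\chi$ is a Schwartz function, $(1+|u|)\chi W_T\to(1+|u|)\chi$ in $L^1$. Hence $\int f\chi=0$. As $\hat\chi$ was arbitrary, the spectrum of $f$ lies in the closed unit ball. So $f$ agrees almost everywhere with a smooth function in $\mathcal B$. By continuity, that function satisfies \eqref{eq:A3} everywhere, and $\K(\phi_0)\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Let the true parameter be $\phi\in N_T(\phi_0)$. Call the first subsample \emph{good} if $|\tilde\phi-\phi|\le\rho_T/2$ and, in the VAR, its last $p$ observations have norm at most $\log T'$. By Lemma~\ref{lem:sampling}(a) and Gaussian tails, this event has overwhelming probability, uniformly in $\phi$. On it, for large $T$, the ball in \eqref{eq:program} contains $\phi$ and $\phi_0$ and lies within $2\rho_T$ of $\phi_0$. In Steps 1--3 we condition on a good first subsample.

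\emph{Step 1: the value of the program.} By Proposition~\ref{prop:K}(i), proved below without using this part, $\K=\K(\phi_0)$ is finite. Fix $\eta\in(0,1)$, and choose $f\in\mathcal B$ with $\sup_u\psi(f(u),u)\le\K+\eta$. Let $\chi$ be a real Schwartz function with $\chi(0)=1$ and spectrum in the unit ball. Put $B=(1-\eta)B_T$ and $\rho'=(\log T)^5/\sqrt T$, and define
\[
G(w)=B^{-1}f(Bw)\,\chi(w/\rho').
\]
The spectrum of $G$ is within $1/\rho'=o(B_T)$ of $\{\xi'\Sigma_0\xi\le B^2\}$. Since $\Sigma(\tilde\phi)\to\Sigma_0$, it lies in the permitted set for large $T$. Also $\|G\|_{L^1}\le C\rho'^{\,d+1}$. The Fourier transform of $G$ therefore has $L^1$ norm at most
\[
C\rho'^{\,d+1}B_T^d=\pl\,T^{-1/2}=o(\tau_T).
\]
So $m(\phi_0+w)=a_0+C\rho_Tv_0+G(w)$ is feasible in \eqref{eq:program}.

For $|w|\le2\rho_T$ we have $|G(w)|\le C\rho_T$ and
\[
|G(w)-B^{-1}f(Bw)|\le C\rho_T^2/\rho'=o(1/B_T).
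\]
By \eqref{eq:upper} and homogeneity, the function $m$ chosen by the rule thus satisfies
\begin{equation}\label{eq:A5}
F(m(\phi'),\phi')-V(\phi')\le\frac{\K+\eta}{(1-\eta)B_T}+o(1/B_T)
\qquad\text{whenever }|\phi'-\tilde\phi|\le\rho_T .
\end{equation}

\emph{Step 2: amplitude.} Let $\tilde\delta$ denote \eqref{eq:rule}. Since $T/T'=1+O(1/\log T)$, the factor $\exp\{\xi'\Sigma(\tilde\phi)\xi/2T'\}$ is at most $CT^{\kappa(1-\varepsilon_T)/2}$ on the support of $\nu$. Hence
\[
|\tilde\delta-a|\le s_T:=C\,\tau_T\,T^{\kappa(1-\varepsilon_T)/2}.
\]
Note that $T^{-\varepsilon_T}=\exp\{-(\log T)^{1/2}\}$. It follows that $s_T$ tends to zero faster than any power of $1/\log T$. When $\kappa=1/2$, it also follows that $s_T^2=o(1/B_T)$.

Apply \eqref{eq:A5} at $\phi'=\phi_0$. With \eqref{eq:lower} and \eqref{eq:coercive}, it gives $m(\phi_0)\to a_0$, and hence $a\to a_0$. For large $T$, therefore, $\tilde\delta\in\A$ and $\delta^*=\tilde\delta$.

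\emph{Step 3: bias.} Apply Lemma~\ref{lem:sampling}(b) to the second subsample, with $\omega=\xi/\sqrt{T'}$. Since $\Sigma(\tilde\phi)-\Sigma(\phi)=O(\rho_T)$, the conditional mean of $\delta^*$ differs from $m(\phi)$ by at most
\[
\pl\,T^{-1/2}s_T+C\tau_T\rho_T\log T=o(1/B_T).
\]

\emph{Step 4: conclusion.} The function $F(\cdot,\phi)$ is Lipschitz on bounded sets, uniformly near $\phi_0$. In \eqref{eq:biasvar}, the variance term is $O(s_T^2)$ in the curved case and zero in the flat case. So, for every $q\in\I(\phi)$, the conditional risk exceeds $V(\phi)$ by at most the right side of \eqref{eq:A5} plus $o(1/B_T)$. First subsamples that are not good contribute $o(1/B_T)$, because the loss is bounded. Letting $\eta\to0$ and using part (i) proves (ii).

\emph{Part (iii).} Take $\phi=\phi_0\in\Phi_1$ and $a_0=a^*(\phi_0)$, and extend $a^*$ to a Lipschitz function on $\R^d$. In Step 1, drop $v_0$ and let $f$ be the convolution of
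\[
u\mapsto B\{a^*(\phi_0+u/B)-a_0\}
\]
with a fixed real Schwartz kernel of integral one and sufficiently small spectrum. Then $f\in\mathcal B$, and $f$ is within a constant of the displayed map, uniformly in $\phi_0$ and $T$. So \eqref{eq:A5} holds with right side $C/B_T$.

In Step 2, compactness and uniqueness of the minimizer give $m(\phi_0)-a^*(\phi_0)\to0$ uniformly. The remaining estimates are uniform over $\Phi_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
\emph{(i)} Let $k\ge0$ be a Schwartz function of integral one with spectrum in $\{\xi'\Sigma_0\xi\le1\}$. The normalized square of a real Schwartz function with small spectrum will do. Let $v^*$ be as in the proof of Lemma~\ref{lem:reduce}. Then $f=v^**k\in\mathcal B$, and convexity gives
\[
\psi(f(u),u)\le\int\psi(v^*(u-x),u)\,k(x)\,dx\le C\int|x|\,k(x)\,dx .
\]
So $\K$ is finite.

Linear maps belong to $\mathcal B$, which proves one direction of the equivalence. Conversely, suppose that $\K=0$, and take a minimizing sequence with values in $\U$. By \eqref{eq:coercive}, it has uniformly linear growth. A weak-$*$ limit, taken as in the proof of Theorem~\ref{thm:main}(i), gives a $\U$-valued $f\in\mathcal B$ with $\psi(f(u),u)=0$ for all $u$. By \eqref{eq:coercive}, $f(0)=0$. Homogeneity gives $\psi(f(tw)/t,w)=0$ for $t>0$. Letting $t\to0$ yields the claim with $A=\partial f(0)$.

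\emph{(ii)} Write $x=(\gamma_1-\gamma_2)'v+\ell_1(w)-\ell_2(w)$. Then $\psi(v,w)=\max\{\lambda_2x,-\lambda_1x\}$. Affine functions belong to $\mathcal B$, so we may absorb the linear part of $\ell_1-\ell_2$ and shift $x$ by any constant. If $x$ ranges over an interval of length $2r$, the best shift gives a maximum of $2r\lambda_1\lambda_2$. Hence $\K=2\lambda_1\lambda_2r^*$, where $r^*$ is the uniform distance from $|n'u|$ to the scalar functions in $\mathcal B$.

Let $\sigma^2=n'\Sigma_0n$. The case $\sigma=0$ is trivial, so suppose that $\sigma>0$. By the Paley--Wiener--Schwartz theorem, a scalar function in $\mathcal B$ restricts on the line $u=t\,\Sigma_0n/\sigma^2$ to an entire function of $t$ of exponential type at most $1/\sigma$. On this line $n'u=t$.

Conversely, let $f_0$ be a real entire function of that type at bounded distance from $|t|$. Then $f_0(n'u)$ has spectrum in $\{yn:|y|\le1/\sigma\}$, which lies in the ellipsoid. Rescaling \eqref{eq:beta} gives $r^*=\beta\sigma$.
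\end{proof}

\subsection{Lemmas and proofs for Section~\ref{sec:subopt}}

Write $w=\phi-\phi_0$, $\bar w=\min\{|w|,1\}$ and $e(v,w)=F(a_0+v,\phi)-V(\phi)$. For $a_0+v\in\A$, we have
\begin{equation}\label{eq:A6}
e(v,w)\ge c_0|Pv|-C\bar w,\qquad e(0,w)\le C\bar w .
\end{equation}
For small $w$, these follow from Lemma~\ref{lem:reduce}, \eqref{eq:coercive} and the Lipschitz property of $F$ in $a$. For other $w$, the first holds with $C$ large because $e\ge0$ and $\A$ is compact. The second extends to any set of reduced forms on which $F$ is bounded. Comparing each rule with the action $a_0$ gives
\begin{equation}\label{eq:A7}
|P(\delta^{PI}-a_0)|\le C\min\{|\hat\phi-\phi_0|,1\},\qquad
|P(\delta^{RB}-a_0)|\le C\,\ev_\pi[\bar w\mid\data].
\end{equation}
The first bound is trivial when $\hat\phi$ is far from $\phi_0$.

\begin{proof}[Proof of Proposition~\ref{prop:rootT}]
Suppose that the conclusion fails along a subsequence, and put $X_T=\sqrt TP(\delta_T-a_0)$. Take $\Sigma_0=I$. The local parameter $\theta=\sqrt Tw$ then ranges over a fixed neighborhood of the origin.

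Along a further subsequence, $(X_T,\Delta_T)$ converges in law under $\phi_0$ to some $(X,\Delta)$, with $X$ square integrable. By Lemma~\ref{lem:sampling}(c), Le Cam's third lemma and uniform integrability,
\[
\ev_{\phi_0+\theta/\sqrt T}[X_T]\to f(\theta):=\ev\bigl[X\exp(\theta'\Delta-\tfrac12|\theta|^2)\bigr].
\]
The function $f$ is smooth. By \eqref{eq:lower}, $\psi(f(\theta),\theta)=0$ near the origin. As in the proof of Proposition~\ref{prop:K}(i), $A=\partial f(0)$ then satisfies $\psi(Aw,w)\equiv0$. So $\K=0$, a contradiction.

The claims about $\delta^{PI}$ and $\delta^{RB}$ follow from \eqref{eq:A7}, Lemma~\ref{lem:sampling}(a) and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:RB}]
\emph{(i)} Let $a_0+v$ minimize $F(\cdot,\phi_0+w)$ for small $w$. Applying \eqref{eq:lower} to this action gives $\varsigma(v-Aw)\le C|w|^2$, and hence $|Pv-Aw|\le C|w|^2$. We also have $|v|\le C|w|$. In the curved case this follows from \eqref{eq:lower}, and in the flat case from $P=I$.

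Take $w=\hat\phi-\phi_0$ and use Lemma~\ref{lem:sampling}(a). Then $P(\ev\delta^{PI}-a_0)=O(1/T)$ and $\ev|\delta^{PI}-a_0|^2=O(1/T)$. The claim follows from \eqref{eq:biasvar} and from \eqref{eq:upper} with $v_0=0$.

\emph{(ii)} Let $G(t)=\ev\,\varsigma(t-AZ)$ for $t\in\U$. The convex function $\varsigma$ is coercive on $\U$, so it is not affine along any line in $\U$. Since $AZ$ has a positive density on $\U$, the function $G$ is smooth, coercive and strictly convex. It therefore has a unique minimizer $t^*$.

Because $-\gamma_j'AZ=\ell_j(Z)-\dot V(Z)$, we have $\nabla G(0)=\sum_jp_j\gamma_j$. So $t^*=0$ if and only if $p=\lambda$, and otherwise $\varsigma(t^*)>0$.

Put $\tilde w=w\,1\{|w|\le1\}$. The reasoning that gave \eqref{eq:A6} also gives, on the support of $\pi$,
\begin{align*}
e(v,w)&\ge\varsigma(v-A\tilde w)-C\bar w\,(|Pv|+\bar w)&&\text{for }a_0+v\in\A,\\
e(v,w)&\le\varsigma(v-A\tilde w)+C(|v|^2+\bar w^2)&&\text{for small }v .
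\end{align*}
Let $X_T=\sqrt TP(\delta^{RB}-a_0)$, $Z_T=\sqrt T(\hat\phi-\phi_0)$ and $\theta=\sqrt T\tilde w$. By \eqref{eq:A7} and Assumption~\ref{as:prior}, $X_T$ is bounded in $L^2$. The action $a_0+(AZ_T+t^*)/\sqrt T$ is feasible with probability tending to one. Comparing $\delta^{RB}$ with it gives
\[
\ev_\pi[\varsigma(X_T-A\theta)\mid\data]\le\ev_\pi[\varsigma(AZ_T+t^*-A\theta)\mid\data]+o_p(1).
\]
The posterior law of $\theta-Z_T$ converges weakly in probability to that of $Z$, and its second moment is $O_p(1)$. Posterior means therefore converge uniformly over functions with a common Lipschitz constant. Hence $G(X_T-AZ_T)\le G(t^*)+o_p(1)$, and so $X_T-AZ_T\to t^*$ in probability.

Uniform integrability now gives $\ev X_T\to t^*$. Inequality \eqref{eq:lower} at $w=0$ yields $\sqrt T\,\Ex(\delta^{RB},\phi_0)\ge\varsigma(\ev X_T)\to\varsigma(t^*)$.

For $J=2$, put $x=(\gamma_1-\gamma_2)'t$ and $Y=\ell_1(Z)-\ell_2(Z)$. Then
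\[
G(t)=\ev\max\{\lambda_2(x+Y),-\lambda_1(x+Y)\}.
\]
The first-order condition is $\Pr(x+Y>0)=\lambda_1$, so $x=z_{\lambda_1}\operatorname{sd}(Y)$. Substituting into $\varsigma(t^*)=\max\{\lambda_2x,-\lambda_1x\}$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Since $F$ is Lipschitz, Lemma~\ref{lem:sampling}(a) gives
\[
\Ex(\delta^{PI},\phi)\le\ev_\phi\bigl[F(\delta^{PI},\phi)-V(\phi)\bigr]\le C\,\ev_\phi\min\{|\hat\phi-\phi|,1\}\le C/\sqrt T
\]
uniformly on the support of $\pi$. By Proposition~\ref{prop:RB}(i) and dominated convergence, $\Gamma_T(\delta^{PI})=\int V\,d\pi+o(T^{-1/2})$. Excess risk is nonnegative, so $\inf_\delta\Gamma_T(\delta)$ has the same expansion. Proposition~\ref{prop:RB}(ii) and Fatou's lemma give $\liminf\sqrt T\{\Gamma_T(\delta^{RB})-\int V\,d\pi\}>0$.
\end{proof}

\end{document}
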